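# Optimal Regularization of Large Linear Systems with Rotation-Invariant Operator Noise of Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** We study square linear systems whose matrix and right hand side are both noisy, as the dimension grows at fixed noise levels. The noise in the right hand side is white and Gaussian. The noise in the matrix has uniformly random singular vectors but arbitrary bounded singular values. Under convergence of the spectral data and a weak Picard condition, we determine the smallest mean squared error that any method can guarantee over all rotations and arbitrarily small perturbations of a given problem. A corrected version of Craig's Golub–Kahan iteration attains this limit. If the limiting spectrum of the noisy matrix is an infinite set, the $k$th iterate, which costs $3k-2$ matrix-vector products, is asymptotically at least as accurate, on average over rotations, as any algorithm using $2k$ products. For discretized compact operators the limit is reached without any information about the noise. It is zero exactly when the limiting singular value distribution of the operator noise is a singular measure.

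**Keywords** Discrete ill-posed problems · Noisy operator · Generalized discrepancy principle · Golub–Kahan bidiagonalization · Minimax error · Free convolution

## 1 Introduction

Let

$$Af=g,\qquad A\in\mathbb R^{n\times n},\tag{1}$$

be a consistent and possibly very ill-conditioned system, of which only $\widetilde A=A+E$ and $\widetilde g=g+e$ are available. Two established remedies are regularized total least squares [9] and Tikhonov regularization with the generalized discrepancy principle (GDP). Given the noise levels $\delta_g$ and $\delta_A$, the latter selects the Tikhonov solution $f_\lambda$ for which

$$\|\widetilde Af_\lambda-\widetilde g\|=\delta_g+\delta_A\|f_\lambda\|.\tag{2}$$

Bazán [1] solved (2) by a globally convergent fixed-point iteration and combined it with Golub–Kahan bidiagonalization (GKB). In his experiments, which use random noise, four or five GKB steps suffice. This leads to two questions. How accurately can $f$ be recovered from such data by any method? How accurately can it be recovered with a given number of products with $\widetilde A$ and $\widetilde A^T$?

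We answer both questions as $n\to\infty$, suppressing the index $n$. Let $\sigma_i$ and $x_i$ be the singular values and right singular vectors of $A$, and let $\delta_{\{s\}}$ be the unit mass at $s$. Our assumptions are the following.

**A1:** $\|A\|\le M$, $\|f\|\le1$, and, weakly,

$$\frac1{2n}\sum_i\big(\delta_{\{\sigma_i\}}+\delta_{\{-\sigma_i\}}\big)\to\mu_A,\qquad \frac12\sum_i(x_i^Tf)^2\big(\delta_{\{\sigma_i\}}+\delta_{\{-\sigma_i\}}\big)\to\nu\ne0 .$$

Moreover $\nu(\{0\})=0$, which is a weak Picard condition.

**A2:** $E=P_0DQ_0^T$ and $e\sim N(0,\delta_g^2I/n)$ with $\delta_g>0$. Here $P_0,Q_0$ are Haar distributed orthogonal matrices, $D$ is diagonal, and $P_0,Q_0,D,e$ are independent. We have $\mathbb E\|D\|^2\le M^2$ and $\mathbb P(\|D\|\le M)\to1$. The symmetrized singular value distribution of $D$ converges in probability to a measure $\mu_E$.

Gaussian matrices with entries of variance $h^2/n$ satisfy A2. So does any bounded deterministic error with a limiting spectrum, once it is placed in random orientation. No density or independence of entries is required. No decay of the $\sigma_i$ is required either; discretized compact operators correspond to $\mu_A=\delta_{\{0\}}$.

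For adversarial noise and $f=(A^TA)^{p/2}w$, the optimal error has order $(\delta_g+\delta_A)^{p/(p+1)}$; see [13,15]. For Gaussian noise and smoothness in a known basis, optimal rates are given in [11]. Exact constants have been found within the class of spectral filters. Serdobolski [17] treats matrices and solutions with independent random entries. Lolas and Ying [12] treat symmetric matrices with Wigner noise and an isotropic solution or right hand side. In regression, Lu, Goodhill and Hu [14] approximate the best filter in a Krylov space by cross validation, and [18] studies prediction from noisy covariates. When the target is $A$ itself, rotational symmetry forces the estimator to be a filter [4]. For (1) it does not, since each coefficient of the output may depend nonlinearly on all Fourier coefficients of $\widetilde g$.

In this work we show that the optimal squared error over *all* methods is nevertheless the value $\mathcal E_*$ of a scalar least squares problem, given in (5). Optimality is meant in the local minimax sense, over rotations and arbitrarily small perturbations of $A$. It therefore concerns situations where no preferred basis is known. We also propose a method, NC-Craig, that asymptotically computes the orthogonal projection of the *unknown exact solution* onto the Krylov subspace of the noisy problem. It attains $\mathcal E_*$ and solves no discrepancy equation. It uses $\delta_g$ and $\mu_E$ in general. If $\mu_A=\delta_{\{0\}}$, a bound on $\|A\|$ can replace both.

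Section 2 describes the limiting error of filters. Section 3 proves the lower bound. Section 4 presents the method, its optimality in accuracy and cost, and its extension to unknown noise. Section 5 compares it with Tikhonov regularization on two examples, and Section 6 concludes.

## 2 Preliminaries

Put

$$S=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \mathbf f=\begin{pmatrix}0\\f\end{pmatrix},\qquad \widetilde{\mathbf g}=\begin{pmatrix}\widetilde g\\0\end{pmatrix},$$

and define $\widetilde S$ and $S_E$ in the same way from $\widetilde A$ and $E$. The two measures in A1 are the eigenvalue distribution of $S$ and its spectral measure at $\mathbf f$. A filter method has the form $\varphi(\widetilde S)\widetilde{\mathbf g}$ with $\varphi$ odd. Tikhonov regularization corresponds to $\varphi(x)=x/(x^2+\lambda^2)$.

For a compactly supported probability measure $\alpha$, let $G_\alpha(z)=\int(z-x)^{-1}\alpha(dx)$. Its $R$-transform $\mathsf r_\alpha$ is defined near $0$ by $G_\alpha(1/u+\mathsf r_\alpha(u))=u$. The free convolution $\alpha\boxplus\beta$ is the measure with $R$-transform $\mathsf r_\alpha+\mathsf r_\beta$.

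**Theorem 2.1** (Biane)

(a) *The function $\omega(z)=z-\mathsf r_\beta(G_{\alpha\boxplus\beta}(z))$, defined for large $|z|$, extends analytically to the upper half-plane. There $\operatorname{Im}\omega\ge\operatorname{Im}z$ and $G_{\alpha\boxplus\beta}=G_\alpha\circ\omega$. There is a Markov kernel $K$ on $\mathbb R$ such that*

$$\int\frac{K(\sigma,dx)}{z-x}=\frac1{\omega(z)-\sigma}.$$

(b) *If $\beta$ is the semicircle law of variance $\tau^2>0$, so that $\mathsf r_\beta(u)=\tau^2u$, then $\alpha\boxplus\beta$ has a continuous density.*

*Proof* See [3] for (a) and [2] for (b). □

From now on $\mu=\mu_A\boxplus\mu_E$ and $G=G_\mu$. The symbols $\omega$ and $K$ refer to $\alpha=\mu_A$, $\beta=\mu_E$, whose $R$-transforms we write as $\mathsf r_A,\mathsf r_E$. We set $K\psi(\sigma)=\int\psi(x)K(\sigma,dx)$. The next lemma adapts the argument of Pastur and Vasilchuk [16].

**Lemma 2.2** *For continuous $\psi$ and bounded deterministic vectors $\mathbf x,\mathbf y$, in probability,*

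$$\mathbf x^T\psi(\widetilde S)\mathbf y-\mathbf x^T(K\psi)(S)\mathbf y\to0,\qquad \frac1{2n}\operatorname{tr}\psi(\widetilde S)\to\int\psi\,d\mu .$$

*Proof* Condition on $D$ and on the determinants of $P_0,Q_0$. Passing to subsequences, we may assume that $\|D\|\le M$ and that its singular value distribution converges. For large $|z|$ let

$$R=(z-\widetilde S)^{-1},\qquad G_n=\frac{\operatorname{tr}R}{2n},\qquad H_n=\frac{\operatorname{tr}(RS_E)}{2n}.$$

The two diagonal blocks of $R$ have equal traces, and so do those of $RS_E$. By the Poincaré inequality on $SO(n)$, the variances of $G_n$, $H_n$ and $\mathbf x^TR\mathbf y$ are $O(1/n)$.

Let $X=e_ae_b^T-e_be_a^T$, with $a,b$ in the same block. Invariance of Haar measure gives $\mathbb E\,R[X,S_E]R=0$. The $(a,c)$ entry of this identity is

$$\mathbb E\big[R_{aa}(S_ER)_{bc}-(RS_E)_{aa}R_{bc}\big]=\mathbb E\big[R_{ab}(S_ER)_{ac}-(RS_E)_{ab}R_{ac}\big].$$

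Average over $a$ in the block of $b$. The right side becomes the $(b,c)$ entry of a matrix of norm $O(1/n)$. Hence $\mathbb EG_n\,\mathbb E[S_ER]=\mathbb EH_n\,\mathbb ER+o(1)$ in norm. Since $(z-S)R=I+S_ER$, we obtain

$$\mathbb ER=(\omega_n-S)^{-1}+o(1),\qquad \omega_n=z-\mathbb EH_n/\mathbb EG_n=z+O(1/|z|).$$

In particular $\mathbb EG_n=G_{\mu_A}(\omega_n)+o(1)$. Exchanging the roles of $A$ and $D$ gives $\mathbb EG_n=G_{\mu_E}(\omega_n')+o(1)$, where $\omega_n+\omega_n'=z+1/\mathbb EG_n$. Every limit point $u$ of $\mathbb EG_n$ therefore satisfies $z=1/u+\mathsf r_A(u)+\mathsf r_E(u)$. Thus $u=G(z)$ and $\omega_n\to\omega(z)$.

Integration over a large circle proves the lemma for polynomials. The measures $K(\sigma,\cdot)$, $|\sigma|\le M$, are supported in a fixed interval, so uniform approximation finishes the proof. □

The lemma does not use the Picard condition. By conditioning, it also holds for random $A,\mathbf x,\mathbf y$ that are independent of $E$ and satisfy its hypotheses in probability.

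Now $\widetilde{\mathbf g}=S\mathbf f+(e,0)$, and $e$ is white and independent of $\widetilde S$. Consequently

$$[\mathbf f,\widetilde{\mathbf g}]^T\psi(\widetilde S)[\mathbf f,\widetilde{\mathbf g}]\to\int\psi\,dN,\qquad
N(dx)=\int\begin{pmatrix}1&\sigma\\ \sigma&\sigma^2\end{pmatrix}K(\sigma,dx)\,\nu(d\sigma)+\begin{pmatrix}0&0\\0&\delta_g^2\end{pmatrix}\mu(dx).\tag{3}$$

The diagonal entries of $N$ are even and $N_{12}$ is odd. For continuous $\varphi$, the error $\|\mathbf f-\varphi(\widetilde S)\widetilde{\mathbf g}\|^2$ converges in probability to

$$\mathcal E(\varphi)=\iint\big(1-\sigma\varphi(x)\big)^2K(\sigma,dx)\,\nu(d\sigma)+\delta_g^2\int\varphi^2\,d\mu .\tag{4}$$

We define

$$\mathcal E_*=\inf_{\varphi\ \text{Borel}}\mathcal E(\varphi),\qquad \mathcal E_k=\min\{\mathcal E(p):p\text{ an odd polynomial},\ \deg p\le2k-1\}.\tag{5}$$

Let $k_\infty\in[1,\infty]$ be the number of points of $\operatorname{supp}N_{22}$ in $(0,\infty)$. It is infinite whenever $\mu$ has infinite support.

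The functional $\mathcal E$ is finite exactly on $L^2(N_{22})$, and it is continuous there. Polynomials are dense in this space, and dropping their even part does not increase $\mathcal E$. Hence $\mathcal E_k\downarrow\mathcal E_*$, with equality at $k=k_\infty$ if $k_\infty$ is finite.

We need one more fact, a form of the Aronszajn–Donoghue theorem [7]. Let

$$\mathcal Z=\{x\in\mathbb R:\operatorname{Im}G(x+i\eta)\to0\text{ as }\eta\downarrow0\}.$$

**Lemma 2.3** *Fix $\sigma$. Then $\omega(x+i\eta)\to\sigma$ as $\eta\downarrow0$ for $K(\sigma,\cdot)$-almost every $x\in\mathcal Z$. The same holds almost everywhere with respect to the singular part of $K(\sigma,\cdot)$.*

*Proof* Up to a factor $\pi$, the Poisson integral of $K(\sigma,\cdot)$ is $p=\operatorname{Im}\omega/|\omega-\sigma|^2$. By the differentiation theorem for measures, $\liminf p>0$ almost everywhere for $K(\sigma,\cdot)$, and $p\to\infty$ almost everywhere for its singular part. The second assertion follows from $|\omega-\sigma|\le1/p$.

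For the first, $G=G_{\mu_A}\circ\omega$ gives $|\operatorname{Im}G|\ge\operatorname{Im}\omega/(|\omega|+M)^2$. Therefore $|\omega-\sigma|^2/(|\omega|+M)^2\le|\operatorname{Im}G|/p\to0$, which forces $\omega\to\sigma$. □

Set $\varphi_0(x)=1/\omega(x+i0)$ where this limit exists and is real and nonzero, and $\varphi_0(x)=0$ elsewhere. At the points covered by Lemma 2.3 we have $1-\sigma\varphi_0(x)=0$, provided $\sigma\ne0$.

## 3 A Lower Bound for the Error of Arbitrary Methods

For $\tau_0>0$ define

$$\mathcal M_n(\tau_0)=\inf_{\widehat f}\ \sup_{P,Q,\ \|C\|\le\tau_0}\mathbb E\|\widehat f-Qf\|^2 .\tag{6}$$

Here $P,Q$ are orthogonal, and the data are generated as in A2 from the matrix $P(A+C)Q^T$ and the solution $Qf$. The infimum is over all measurable, possibly randomized, functions of the data. These may be designed with knowledge of $A$, $f$ and the law of the noise.

The difficulty is that the noise need not have a density. We obtain the required smoothness by placing a small Gaussian term in the *unknown matrix*. Let $\Gamma'$ have independent $N(0,1/n)$ entries and let $P,Q$ be Haar distributed, with $\Gamma',P,Q,E,e$ independent. For $\tau>0$ put

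$$B=P(A+E)Q^T,\qquad Y=B+\tau\Gamma',\qquad y=YQf-PEf+e .\tag{7}$$

With $\Gamma=P^T\Gamma'Q$, the pair $(Y,y)$ is the data for the matrix $P(A+\tau\Gamma)Q^T$ and the solution $Qf$. The operator noise is $PEQ^T$. Given $(P,Q,\Gamma)$, it has the law prescribed in A2.

We also reveal the unrotated matrix $E$, which can only help a method. Let $\mathcal F$ be the $\sigma$-field generated by $(E,Y,y)$, and set

$$Z=(Qf,\,PEf),\qquad \Delta_\tau=\mathbb E[B\mid E,Y,Z]-\mathbb E[B\mid E,Y].$$

Although $\|B\|_F^2$ is typically of order $n$, the matrix $\Delta_\tau$ is bounded on average.

**Lemma 3.1** *For every $n$ and $s>0$,*

$$\int_0^s\mathbb E\|\Delta_{1/\sqrt t}\|_F^2\,dt\le64M^2s .$$

*Proof* Condition on $E$, and denote mutual information by $\mathsf I$. The chain rule gives $\mathsf I(Z;Y)=\mathsf I(B;Y)-\mathsf I(B;Y\mid Z)$. By the identity of Guo, Shamai and Verdú [10], the derivative of $\mathsf I(B;Y)$ with respect to $t=\tau^{-2}$ is $\frac n2\mathbb E\|B-\mathbb E[B\mid Y]\|_F^2$. The same holds conditionally on $Z$. Subtracting, we find at $\tau^{-2}=s$ that

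$$\mathsf I(Z;Y)=\frac n2\int_0^s\mathbb E\|\Delta_{1/\sqrt t}\|_F^2\,dt .$$

Any value of $Z$ is carried to any other by two Householder reflections $H,H'$, one for each component. The corresponding conditional laws of $B$ are thus coupled by $B\mapsto HBH'$, and $\|HBH'-B\|_F\le4\|A+E\|$. By convexity, the relative entropy between the two conditional laws of $Y$ is at most $8ns\|A+E\|^2$. By convexity again, this also bounds $\mathsf I(Z;Y)$. Now average over $E$. □

Let $Y=U\Sigma V^T$ be an SVD, and write

$$f'=V^TQf,\qquad y'=U^Ty,\qquad e'=U^Te,\qquad B'=U^TBV,\qquad \bar f=\mathbb E[f'\mid\mathcal F].$$

Let $I$ be the set of indices of the singular values lying in an interval of length at most $\eta$. Let $\Pi_I$ be the orthogonal projector onto the vectors that are supported in $I$ and orthogonal to $y'$. The next lemma bounds the extent to which the optimal estimator $\bar f$ fails to be a multiple of $y'$ on $I$.

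**Lemma 3.2** *Let $T=\tau^{-2}U^T\Delta_\tau V+\delta_g^{-2}f'e'^T$. Then, almost surely,*

$$(|I|-2)\,\|\Pi_I\bar f\|\le2n\eta\ \mathbb E\big[\|T_{II}\|_F\,\|f'_I\|\ \big|\ \mathcal F\big].\tag{8}$$

*Proof* Given $\mathcal F$, the density of $(P,Q)$ with respect to Haar measure is proportional to $\exp\mathcal H$, where

$$\mathcal H=\frac n{\tau^2}\operatorname{tr}(\Sigma B')-\frac n{2\delta_g^2}\|e'\|^2,\qquad e'=y'-\Sigma f'+U^TPEf .$$

Let $X$ be antisymmetric and $\mathcal F$-measurable, with $Xy'=0$. Consider the flow

$$(P,Q)\mapsto(Ue^{tX}U^TP,\ Ve^{tX}V^TQ).$$

At $t=0$ the derivatives of $f'$, $B'$ and $e'$ are $Xf'$, $[X,B']$ and $Xe'-[\Sigma,X]f'$. The flow preserves Haar measure, so

$$\mathbb E\Big[Xf'+nf'\operatorname{tr}\big([\Sigma,X](\tau^{-2}B'+\delta_g^{-2}f'e'^T)\big)\ \Big|\ \mathcal F\Big]=0 .$$

Both $f'$ and $e'$ are determined by $(E,Y,y,Z)$. By (7), $y$ is independent of $B$ given $(E,Y,Z)$. We may therefore replace $B'$ by $\mathbb E[B'\mid E,Y]+U^T\Delta_\tau V$.

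Given only $(E,Y)$, the law of $B'$ is invariant under conjugation by diagonal sign matrices. Hence $\mathbb E[B'\mid E,Y]$ is diagonal. It contributes nothing, because $[\Sigma,X]$ has zero diagonal. With $F=T\Sigma-\Sigma T$ we arrive at

$$X\bar f=-n\,\mathbb E[f'\operatorname{tr}(XF)\mid\mathcal F].\tag{9}$$

We may assume $|I|\ge3$. Let $a_1,\dots,a_d$, $d=|I|-1$, be an orthonormal basis of the range of $\Pi_I$. Take $X=a_pa_q^T-a_qa_p^T$ in (9), multiply by $a_p^T$, and sum over $p$. This gives

$$(d-1)\,a_q^T\bar f=-n\,\mathbb E\big[a_q^T(F-F^T)\Pi_If'\mid\mathcal F\big],\qquad q=1,\dots,d.$$

Since $\|F_{II}\|_F\le\eta\|T_{II}\|_F$, inequality (8) follows. □

We can now prove the main result of this section.

**Theorem 3.3** *Under A1–A2, $\ \liminf_n\mathcal M_n(\tau_0)\ge\mathcal E_*$ for every $\tau_0>0$.*

*Proof* Pass to a subsequence that realizes the lower limit. By Lemma 3.1 and Fatou's lemma, there are arbitrarily small $\tau<\tau_0/3$ for which $\mathbb E\|T\|_F^2$ is bounded along a further subsequence. Fix such a $\tau$ and such a subsequence.

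Methods may be assumed to take values in the unit ball, and $\mathbb P(\|\Gamma\|>3)\to0$. Hence

$$\mathcal M_n(\tau_0)\ge\mathbb E\|f'-\bar f\|^2-o(1).\tag{10}$$

*Step 1: the perturbed problem.* The symmetrized singular value distribution of $\tau\Gamma$ tends to the semicircle law of variance $\tau^2$. Apply Lemma 2.2 twice, adding first $\tau\Gamma$ and then $E$ to $A$. This shows that (3)–(5) hold for the problem $(A+\tau\Gamma,f)$. We mark its limiting objects by a superscript $\tau$. Clearly $\nu^\tau\to\nu$ weakly as $\tau\to0$.

Now add the two terms in the opposite order. Then $\mu^\tau$ is the free convolution of $\mu$ with the semicircle law, so it has a continuous density $\rho$. The last addition has subordination function $\omega'=z-\tau^2G^\tau$ and a kernel $K'$. The Cauchy transform of $N_{11}^\tau$ is $\int(\omega'-x)^{-1}N_{11}(dx)$, whose modulus is at most $1/(\tau^2|\operatorname{Im}G^\tau|)$.

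Thus $N_{11}^\tau$ has a locally bounded density on $\Omega=\{\rho>0\}$. By (3), so do all entries of $N^\tau$.

Next we compare $\mathcal E_*^\tau$ with $\mathcal E_*$. Let $\widetilde S_\tau$ be the block matrix associated with $\widetilde A+\tau\Gamma$, and let $\varphi$ be continuous with $|\varphi|\le L$. Lemma 2.2 and the inequality $K'(\varphi^2)\ge(K'\varphi)^2$ give

$$\lim\|\mathbf f-\varphi(\widetilde S_\tau)\widetilde{\mathbf g}\|^2\ge\mathcal E(K'\varphi)\ge\mathcal E_* .$$

The right hand side of the perturbed problem differs from $\widetilde g$ by $\tau\Gamma f$, whose norm is at most $\tau+o_{\mathbb P}(1)$. Hence $\sqrt{\mathcal E^\tau(\varphi)}\ge\sqrt{\mathcal E_*}-L\tau$.

Now truncate an arbitrary continuous filter to $[-L,L]$. This does not increase $\varphi^2$, nor $(1-\sigma\varphi)^2$ when $|\sigma|\ge1/L$. For the remaining $\sigma$, the latter quantity is at most $4$ after truncation. Therefore, for every $L>0$,

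$$\mathcal E_*^\tau\ge\big(\sqrt{\mathcal E_*}-L\tau\big)_+^2-4\nu^\tau([-1/L,1/L]).\tag{11}$$

*Step 2: the optimal estimator is locally a filter.* Let $\Lambda$ be a finite union of nondegenerate compact intervals in $\Omega\cap(0,\infty)$. For small $\eta$, divide it into intervals $J$ of length between $\eta/2$ and $\eta$. Let $I=I(J)$ be the corresponding index sets. By Lemma 2.2 and (3), in probability,

$$|I|/n\to2\mu^\tau(J),\qquad [f'_I,y'_I]^T[f'_I,y'_I]\to2N^\tau(J).\tag{12}$$

As $\|f'\|\le1$, the conditional expectation of $\|f'_I\|^2$ has the same limit as $\|f'_I\|^2$. So there are constants $c_1,c_2>0$, independent of $\eta$, such that with probability tending to one

$$|I|-2\ge c_1n\eta,\qquad \mathbb E[\|f'_I\|^2\mid\mathcal F]\le c_2\eta\qquad\text{for all }J.$$

On this event, (8) and the Cauchy–Schwarz inequality yield

$$\sum_I\|\Pi_I\bar f\|^2\le\frac{4c_2\eta}{c_1^2}\,\mathbb E[\|T\|_F^2\mid\mathcal F].$$

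The left side never exceeds $1$, so its expectation is $O(\eta)+o(1)$. The projectors $\Pi_I$ are $\mathcal F$-measurable and mutually orthogonal. Hence

$$\mathbb E\|f'-\bar f\|^2\ge\sum_I\big(\mathbb E\|\Pi_If'\|^2-\mathbb E\|\Pi_I\bar f\|^2\big).$$

Using $\|\Pi_If'\|^2=\min_c\|f'_I-cy'_I\|^2$ and (12), we obtain

$$\liminf_n\mathbb E\|f'-\bar f\|^2\ge2\sum_J\min_{c}\,(1,-c)N^\tau(J)(1,-c)^T-O(\eta).\tag{13}$$

*Step 3: conclusion.* Define a filter as follows.

- On $\pm J$ it equals $\pm c_J$, where $c_J$ is the minimizer in (13).
- On the rest of $\Omega$ it vanishes.
- On $\mathbb R\setminus\Omega=\mathcal Z^\tau$ it equals $\varphi_0^\tau$.

By Lemma 2.3 and $\mu^\tau(\mathcal Z^\tau)=0$, the last set contributes at most $\nu^\tau(\{0\})$ to (4). The first term on the right of (13) is therefore at least

$$\mathcal E_*^\tau-\nu^\tau(\{0\})-N_{11}^\tau\big(\Omega\setminus(\Lambda\cup-\Lambda)\big).$$

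Let $\eta\to0$, and then let $\Lambda$ exhaust $\Omega\cap(0,\infty)$. With (10) and (11) this gives

$$\liminf_n\mathcal M_n(\tau_0)\ge\big(\sqrt{\mathcal E_*}-L\tau\big)_+^2-5\nu^\tau([-1/L,1/L]).$$

Finally let $\tau\to0$ through admissible values, and then $L\to\infty$. The last term disappears because $\nu(\{0\})=0$. □

## 4 A Projection Approach that Attains the Bound

### 4.1 Review of GKB and Craig's Method

Starting from $\beta_1u_1=\widetilde g$ and $v_0=0$, GKB generates orthonormal vectors by

$$\alpha_jv_j=\widetilde A^Tu_j-\beta_jv_{j-1},\qquad \beta_{j+1}u_{j+1}=\widetilde Av_j-\alpha_ju_j .$$

Let $W=\widetilde A\widetilde A^T$. Then $u_j=\chi_j(W)\widetilde g$ and $v_j=\widetilde A^T\pi_j(W)\widetilde g$ for the polynomials defined by

$$\chi_1=1/\beta_1,\quad\pi_0=0,\quad\alpha_j\pi_j=\chi_j-\beta_j\pi_{j-1},\quad\beta_{j+1}\chi_{j+1}(s)=s\pi_j(s)-\alpha_j\chi_j(s).\tag{14}$$

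Write $\pi_j(s)=\sum_{i<j}\pi_{ji}s^i$. The best approximation to $f$ from $\operatorname{span}\{v_1,\dots,v_k\}$ is

$$f_{\rm opt}^{(k)}=\sum_{j=1}^k\Big(\sum_{i<j}\pi_{ji}c_i\Big)v_j,\qquad c_i=f^T\widetilde A^TW^i\widetilde g .\tag{15}$$

No choice of the regularization parameter in the standard-form projection method of [1] can improve on it.

For exact data, $c_i$ equals the computable number $m_i=\widetilde g^TW^i\widetilde g$, and (15) is Craig's method [6]. For noisy data this equality fails.

### 4.2 Proposed Method

The numbers $c_i$ can nevertheless be recovered. Let $w$ be an independent random unit vector with uniform distribution, and put $t_i=w^TW^iw$. Such trace estimates go back to Girard [8]. Form the series

$$m(z)=\sum_{i\ge0}m_iz^{-2i-1},\qquad t(z)=\sum_{i\ge0}t_iz^{-2i-1},$$

and define $\widehat c_i$ by the formal identity

$$\sum_{i\ge0}\widehat c_i\,z^{-2i-2}=\frac{m(z)-\delta_g^2\,t(z)}{z-\mathsf r_E(t(z))}.\tag{16}$$

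Each $\widehat c_i$ is a polynomial in $m_0,\dots,m_i,t_0,\dots,t_i$ and involves only finitely many moments of $\mu_E$. Let $f^{(k)}$ be given by (15) with $\widehat c_i$ in place of $c_i$.

**Theorem 4.1** *Assume A1–A2, where the Picard condition may be omitted. For every fixed finite $k\le k_\infty$, in probability,*

$$\|f^{(k)}-f_{\rm opt}^{(k)}\|\to0,\qquad\|f^{(k)}-f\|^2\to\mathcal E_k .$$

*Proof* We have $m_i=\widetilde{\mathbf g}^T\widetilde S^{2i}\widetilde{\mathbf g}$ and $c_i=\mathbf f^T\widetilde S^{2i+1}\widetilde{\mathbf g}$. By Lemma 2.2 and (3), the series $t(z)$, $m(z)$ and $\sum c_iz^{-2i-2}$ converge coefficientwise to

$$G,\qquad m_\infty=\int\frac{\sigma^2\,\nu(d\sigma)}{\omega-\sigma}+\delta_g^2G,\qquad c_\infty=\int\frac{\sigma\,\nu(d\sigma)}{\omega-\sigma}.\tag{17}$$

Since $\nu$ is even, $\omega c_\infty=m_\infty-\delta_g^2G$. As $\omega=z-\mathsf r_E(G)$, comparison with (16) shows that $\widehat c_i-c_i\to0$.

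The Gram matrix of the vectors $\widetilde A^TW^i\widetilde g$, $0\le i<k$, is $\mathsf H=(m_{i+j+1})$. It converges to $\big(\int x^{2(i+j+1)}dN_{22}\big)$, which is positive definite because $k\le k_\infty$. Both assertions now follow from

$$\|f^{(k)}-f_{\rm opt}^{(k)}\|^2=(\widehat c-c)^T\mathsf H^{-1}(\widehat c-c),\qquad\|f-f_{\rm opt}^{(k)}\|^2=\|f\|^2-c^T\mathsf H^{-1}c ,$$

where $c=(c_i)_{i<k}$ and $\widehat c=(\widehat c_i)_{i<k}$. □

The limiting errors $\mathcal E_k$ are nonincreasing, so in the limit there is no semiconvergence. Together with Theorem 3.3 this gives our main result.

**Theorem 4.2** *Under A1–A2,*

$$\lim_{\tau\downarrow0}\liminf_{n\to\infty}\mathcal M_n(\tau)=\lim_{\tau\downarrow0}\limsup_{n\to\infty}\mathcal M_n(\tau)=\mathcal E_* .$$

*For every $\epsilon>0$ there is a $k$, independent of $n$, such that $f^{(k)}$, projected onto the unit ball, attains this value within $\epsilon$.*

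*Proof* Only the upper bound remains. Choose a finite $k\le k_\infty$ with $\mathcal E_k\le\mathcal E_*+\epsilon$, and a minimizing polynomial $p$ in (5). The law of the error of $f^{(k)}$ does not depend on $P,Q$ in (6).

Take any sequence of matrices with $\|C\|\le\tau$. Along a subsequence, the two measures in A1 converge for $(A+C,f)$. Replacing $A$ by $A+C$ changes $\mathsf H$ and $p(\widetilde S)\widetilde{\mathbf g}$ by $O(\tau)$, with probability tending to one. For small $\tau$ the limiting Gram matrix therefore stays positive definite, and Theorem 4.1 applies to the perturbed problem.

Its limiting squared error is at most $\mathcal E_k+O(\tau)$. Projection onto the unit ball does not increase the error and makes it bounded, so the estimate also holds in expectation. The sequence $C$ was arbitrary, so it holds for the supremum in (6). □

The resulting noise-corrected Craig method is as follows.

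> **NC-Craig**
>
> **Input:** $\widetilde A$, $\widetilde g$, $k$, $\delta_g$, and the moments of $\mu_E$ up to order $2k-2$.
>
> 1. Run GKB to obtain $v_1,\dots,v_k$ and the lower bidiagonal matrix $L_k$ with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_k$.
> 2. Compute $m_i=\beta_1^2e_1^T(L_kL_k^T)^ie_1$ for $i<k$.
> 3. Draw $w$ and compute $t_i=\|\widetilde S^i(w,0)\|^2$ for $i<k$.
> 4. Compute $\widehat c_i$ from (16) and $\pi_{ji}$ from (14).
> 5. Return $f^{(k)}=\sum_{j\le k}\big(\sum_{i<j}\pi_{ji}\widehat c_i\big)v_j$.

Step 1 takes $2k-1$ products with $\widetilde A$ or $\widetilde A^T$. Step 3 takes $k-1$ more, and these can be reused for other right hand sides.

### 4.3 Optimality at Each Step

The proof of the next result uses the reduction of adaptive algorithms to block Krylov methods, an idea we take from Chewi et al. [5].

**Theorem 4.3** *Assume A1–A2, let $\mu$ have infinite support, and fix $q\ge1$. Consider any adaptive, possibly randomized, method that accesses the matrix only through $q$ products of it or its transpose with vectors. Let $\widehat f$ be its output for the data $(P\widetilde AQ^T,P\widetilde g)$, where $P,Q$ are independent and Haar distributed. Then*

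$$\liminf_n\mathbb E\|\widehat f-Qf\|^2\ge\mathcal E_{\lceil q/2\rceil}.$$

*Proof* Fix $(\widetilde A,\widetilde g)$ and the internal randomness of the method. Regard the output as one more submitted vector. Pull back every submitted or received vector by $P^T$ or $Q^T$, according to the space in which it lies.

Given the vectors so far and their pull-backs, $P$ and $Q$ are Haar distributed subject to their known values on these pull-backs. The pull-back of the next submitted vector is therefore a combination of earlier ones and of a uniformly distributed direction orthogonal to them. This direction can be generated by orthogonalizing a new Gaussian vector. The pull-back of the reply is then obtained by applying $\widetilde S$.

By induction, $(0,Q^T\widehat f)$ lies in the span of

$$\widetilde S^j\widetilde{\mathbf g},\qquad\widetilde S^j(\xi_l,0),\qquad\widetilde S^j(0,\xi'_l),\qquad0\le j,l\le q,$$

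where the $\xi_l,\xi'_l$ are independent $N(0,I/n)$ vectors, independent of $(\widetilde A,\widetilde g)$.

The Gram matrix of this family tends to a block diagonal matrix. Its blocks are moment matrices of $N_{22}$ and $\mu$, which are positive definite by hypothesis. The inner products of $\mathbf f$ with the vectors generated by $\xi_l,\xi'_l$ tend to zero. Hence the squared distance from $\mathbf f$ to the span converges in probability to $\min_{\deg p\le q}\mathcal E(p)=\mathcal E_{\lceil q/2\rceil}$. □

Thus no method using $2k$ products has a smaller limiting error than the $k$th iterate of NC-Craig, which uses $3k-2$.

### 4.4 Extension to Unknown Noise

For the discrete ill-posed problems considered in [1], all but a vanishing fraction of the singular values are negligible. The spectrum of $\widetilde A$ then reveals that of the noise. Define $\theta_j$ by the formal expansion $m(z)=\sum_{j\ge0}\theta_j\,t(z)^{2j+1}$, and put

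$$\widehat\delta_r^{\,2}=\sum_{j=0}^r\binom rj(-M^{-2})^j\theta_j .$$

**Theorem 4.4** *Assume A1–A2 with $\mu_A=\delta_{\{0\}}$. Then the following properties hold.*

(a) *Theorem 4.1 remains true if (16) is replaced by*

$$\widehat c_i=\sum_{j=0}^it_{i-j}\,(m_j-\delta_g^2t_j),\tag{18}$$

*which uses no information about $E$. Replacing $\delta_g^2$ in (18) by $\widehat\delta_r^{\,2}$, with $r\ge1$ fixed, changes $f^{(k)}$ by at most $C_k/r+o_{\mathbb P}(1)$, where $C_k$ does not depend on $r$.*

(b) *$\mathcal E_*=0$ if and only if $\mu_E$ is singular with respect to Lebesgue measure.*

(c) *If $\mu_E$ is supported in $[-\delta_A,\delta_A]$, then for every $\delta_g$,*

$$\mathcal E_*\le\int\min\{1,4\delta_A^2/\sigma^2\}\,\nu(d\sigma).$$

*In particular, $\sqrt{\mathcal E_*}\le(2\delta_A)^p$ if $f=(A^TA)^{p/2}w_0$ with $\|w_0\|\le1$ and $0<p\le1$.*

*Proof* Here $\mu=\mu_E=K(0,\cdot)$ and $\omega=1/G$.

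(a) The identity after (17) becomes $c_\infty=G\,(m_\infty-\delta_g^2G)$. So (18) also gives $\widehat c_i-c_i\to0$, and the proof of Theorem 4.1 applies.

Expanding $m_\infty$ in powers of $G$ shows that $\theta_0\to\delta_g^2+\int\sigma^2d\nu$ and $\theta_j\to\int\sigma^{2j+2}d\nu$ for $j\ge1$. Hence

$$\widehat\delta_r^{\,2}-\delta_g^2\to\int\sigma^2(1-\sigma^2/M^2)^r\,\nu(d\sigma)\in[0,M^2/r].$$

The vector $f^{(k)}$ depends affinely on the value used for $\delta_g^2$. The norm of the coefficient converges to a finite limit, because $\mathsf H^{-1}$ and the $t_i$ converge.

(b) If $\mu_E$ is singular, $\mathcal Z$ has full Lebesgue measure. By Lemma 2.3, $\omega(x+i0)=\sigma$ for $K(\sigma,\cdot)$-almost every $x$, for every $\sigma$ including $0$. Therefore $\mathcal E(\varphi_0)=0$.

Otherwise $\omega(x+i0)$ lies in the open upper half-plane on a set of positive Lebesgue measure. On this set the absolutely continuous parts of $K(\pm\sigma,\cdot)$ have densities $a_\pm=\operatorname{Im}\omega/(\pi|\omega\mp\sigma|^2)>0$. For every real $\varphi$,

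$$a_+(1-\sigma\varphi)^2+a_-(1+\sigma\varphi)^2\ge\frac{4a_+a_-}{a_++a_-}>0 .$$

Since $\nu$ is even and nonzero, integration gives $\mathcal E_*>0$.

(c) Use the filter that vanishes on $[-\delta_A,\delta_A]$ and equals $\varphi_0$ on the complement, which lies in $\mathcal Z$. Its error is $\int K(\sigma,[-\delta_A,\delta_A])\,\nu(d\sigma)$.

Expanding $1/(\omega-\sigma)$ at infinity shows that $K(\sigma,\cdot)$ has mean $\sigma$ and variance $\int x^2d\mu_E\le\delta_A^2$. For $|\sigma|\ge2\delta_A$, Chebyshev's inequality bounds the integrand by $4\delta_A^2/\sigma^2$. The last assertion follows from $\min\{1,x^2\}\le|x|^{2p}$ and $\int|\sigma|^{-2p}d\nu\le1$. □

## 5 Examples

Both examples are worked out analytically and have $\mu_A=\delta_{\{0\}}$. We use the identity $x^Tf_\lambda=-(0,x)^T(i\lambda-\widetilde S)^{-1}\widetilde{\mathbf g}$. By symmetry $\omega(i\lambda)=iv$ with $v\ge\lambda$. Lemma 2.2 then gives

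$$x_j^T(f-f_\lambda)\to\frac{v^2}{\sigma_j^2+v^2}\,x_j^Tf .\tag{19}$$

By equicontinuity, the convergence is uniform for $\lambda$ bounded away from zero.

**Example 1: Exact recovery in three steps.** Let $A=\operatorname{diag}(\sigma,0,\dots,0)$ with $\sigma>0$, and let $f=e_1$. Let $E$ be $\delta_A>0$ times a Haar orthogonal matrix. Then $\omega(z)=z-\delta_A^2/z$. The positive points of $\operatorname{supp}N_{22}$ are

$$\delta_A\qquad\text{and}\qquad\tfrac12\Big(\sqrt{\sigma^2+4\delta_A^2}\pm\sigma\Big).$$

So $k_\infty=3$, and Theorem 4.4 gives $\|f^{(3)}-f\|\to0$ in probability. This holds however large the fixed levels $\delta_A$ and $\delta_g$ are.

In contrast, $v=\lambda+\delta_A^2/\lambda\ge2\delta_A$. By (19), the limiting error of Tikhonov regularization is at least $4\delta_A^2/(\sigma^2+4\delta_A^2)$ for every fixed $\lambda>0$.

**Example 2: GDP can lose a square root.** Let $0<h\le10^{-2}$, and let $E$ have independent $N(0,h^2/n)$ entries. Take $\delta_g=h$ and

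$$A=\operatorname{diag}(1,\sqrt h,0,\dots,0),\qquad f=A^Tw_0,\qquad w_0=(e_1+e_2)/\sqrt2 .$$

Theorem 4.4(c) gives $\sqrt{\mathcal E_*}\le4h$. Let $\lambda$ solve (2) with the exact levels $\|e\|$ and $\|E\|$. We claim that $\|f_\lambda-f\|\ge\sqrt h/8$ with probability tending to one.

We may assume $\|f_\lambda-f\|\le\|f\|/4$, since otherwise the claim holds. From $\widetilde g=e-Ef+Ww_0-\widetilde AE^Tw_0$ we get

$$\|e\|+\tfrac34\|E\|\|f\|\le\|\lambda^2(W+\lambda^2)^{-1}\widetilde g\|\le\|e\|+\|Ef\|+\lambda^2+\tfrac\lambda2\|E\| .$$

Since $\|E\|\to2h$ and $\|Ef\|\to h\|f\|$, this forces $\lambda\ge\sqrt h/2$. By (19), the second component of the error is then asymptotically at least $\frac15\sqrt{h/2}>\sqrt h/8$.

## 6 Conclusions

Under A1–A2 we determined the exact local minimax error for linear systems with noisy operator and noisy right hand side, and showed that a corrected Craig iteration attains it. When $\mu$ has infinite support, the iteration also matches the best limiting error possible with $2k$ matrix-vector products, at fewer than $3/2$ times that cost. For discretized compact operators it needs no noise levels, and the optimal error is positive only if the spectrum of the operator noise has an absolutely continuous part.

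The results are asymptotic: the number of steps is fixed before $n\to\infty$, and arithmetic is exact. We have not studied convergence rates in $n$ or a stable evaluation of (16) for large $k$. Noise aligned with the problem, and prior information tied to a particular basis as in general-form regularization, lie outside the analysis.
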